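# The Cost of Forgetting the Order of Arrival in an $M/M/1$ Queue

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an $M/M/1$ queue in which each customer who must wait takes the first vacant station in a sequence of waiting stations and stays there until served. We show that a server with no memory and no randomization, who sees only which stations are occupied, can make every moment of the waiting time asymptotic to its first-come-first-served value in heavy traffic. We also determine, to within a power of a logarithm, how close such a server can come. As the arrival rate $\lambda$ approaches the service rate $1$, the least possible excess of the variance over that of first-come-first-served is $(1-\lambda)^{-7/4+o(1)}$. For each integer $m\ge2$, the least possible excess of the $m$-th moment is $(1-\lambda)^{-m+1/(2m)+o(1)}$. Neither randomization nor a memory with a fixed number of states changes these exponents. Finally, we show that the simple rule of serving the first occupied station beyond the first vacant one (or the first station, if there is none) already has smaller heavy-traffic variance than random-order-of-service.

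**Keywords:** Queueing theory, service disciplines, heavy traffic, write-once memory.

**Subject Classification:** 60K25, 90B22

## 1. Introduction

This paper concerns the $M/M/1$ queue in equilibrium, with arrival rate $\lambda<1$ and service rate $1$. Service is never interrupted, and the server is never idle while a customer waits. We write $W$ for the time a customer waits before its service begins. Asymptotic statements refer to the heavy traffic limit $\lambda\to1$.

Little's formula [L] gives $\mathrm{Ex}[W]=\lambda/(1-\lambda)$, whatever the order of service. Kingman [K1] proved that first-come-first-served (FCFS) has the least variance, and Vasicek [V1] extended this result to the expectation of any convex function of $W$. For this discipline,
$$\mathrm{Ex}[W_{\rm FCFS}^m]=\frac{\lambda\,m!}{(1-\lambda)^m},\qquad \mathrm{Var}[W_{\rm FCFS}]\sim\frac1{(1-\lambda)^2}.\tag{1.1}$$
The greatest variance belongs to last-come-first-served (LCFS), as Tambouratzis [T] showed. Between the two lies random-order-of-service (ROS), analyzed by Vaulot [V2]. Their variances satisfy
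$$\mathrm{Var}[W_{\rm LCFS}]\sim\frac2{(1-\lambda)^3},\qquad \mathrm{Var}[W_{\rm ROS}]\sim\frac3{(1-\lambda)^2}\tag{1.2}$$
(see Riordan [R2, pp. 102–109]).

Riordan [R1] studied ROS because many switching systems could not implement FCFS. Eschenfeldt, Gross and Pippenger [E2] pointed out that these systems did not randomize either, and they analyzed a model from [E1] that needs neither randomization nor a record of the order of arrival. There are waiting stations numbered $1,2,\ldots$, and a customer who finds the server busy takes the first vacant one and remains there until served. In their discipline, fixed-order-of-search (FOS), the server takes the customer at the first occupied station. They found that
$$\mathrm{Var}[W_{\rm FOS}]\sim\frac{8-4\zeta(2)}{(1-\lambda)^3},\tag{1.3}$$
so FOS improves on LCFS by only a constant factor.

We shall keep their rule for arrivals and ask how well any server can do without recording the order of arrival. Call the set $S$ of occupied stations the "pattern". A "pattern discipline" is a function that assigns to each non-empty pattern the occupied station to be served. Both FOS and LCFS are pattern disciplines.

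For the lower bound we allow a larger class. In a "discipline with $\mu$ memory states", the server keeps a variable $\sigma\in\{1,\ldots,\mu\}$. At each arrival or departure, the new value of $\sigma$ and the station to be served (if any) are drawn from a distribution that depends only on $S$, $\sigma$, the kind of event and $\lambda$. Thus ROS is a discipline with one memory state.

Our main result has two parts. *For all integers $m\ge2$ and $\mu\ge1$ there is a constant $c>0$ such that, for all $\lambda$ sufficiently near $1$, every discipline with $\mu$ memory states satisfies*
$$\mathrm{Ex}[W^m]-\mathrm{Ex}[W_{\rm FCFS}^m]\ge\frac{c}{(1-\lambda)^{m-1/(2m)}}.\tag{1.4}$$
*For every integer $m\ge2$ there are a constant $C$ and a pattern discipline, neither depending on $\lambda$, such that for all $\lambda$ sufficiently near $1$,*
$$\mathrm{Ex}[W^m]-\mathrm{Ex}[W_{\rm FCFS}^m]\le\frac{1}{(1-\lambda)^{m-1/(2m)}}\left(\log\frac1{1-\lambda}\right)^{C}.\tag{1.5}$$
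Taking $m=2$, we obtain
$$\inf\mathrm{Var}[W]=\mathrm{Var}[W_{\rm FCFS}]+\frac1{(1-\lambda)^{7/4+o(1)}},\tag{1.6}$$
where the infimum is over pattern disciplines, or over disciplines with any fixed number of memory states. Thus a pattern discipline can attain Kingman's bound asymptotically, including its coefficient. To our knowledge, the best variance previously established in this model for a server without memory is that of ROS, which is three times as large.

The same construction treats all moments at once. *There is a single pattern discipline, independent of $\lambda$, for which*
$$\mathrm{Ex}[W^m]\sim\mathrm{Ex}[W^m_{\rm FCFS}]\quad\text{for every integer } m\ge1.\tag{1.7}$$

These disciplines use a few waiting customers as a memory: the server records a fact by choosing which of them to serve. Arrivals erase such records, and a record lasts only if it is made on customers who are kept waiting a long time. The exponent in (1.4) and (1.5) is the point at which the delay imposed on these customers balances the cost of forgetting. We do not know whether the logarithmic factor in (1.5) can be removed.

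The constants in this construction are too large for practical use, but its starting point is practical. In the discipline "beyond-the-gap" (BTG), the server finds the first vacant station and serves the first occupied station beyond it. If there is no such station, it serves station $1$. We shall show that
$$\mathrm{Var}[W_{\rm BTG}]\sim\frac{7}{3\,(1-\lambda)^2}.\tag{1.8}$$
This small change to FOS lowers the exponent from three to two, and gives a smaller coefficient than ROS.

Several of our ingredients are familiar. Placing the customers of a queue in the first vacant cell was studied by Coffman, Flatto and Leighton [C], whose concern was wasted space. Visiting stations in cyclic order is the principle of polling. Storing information in bits that can be changed in only one direction is the subject of the write-once memories of Rivest and Shamir [R3]. The proof of (1.8) uses the principle that in heavy traffic the queue length hardly changes during one wait (see Kingman [K2]).

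Section 2 expresses the excess of a moment as the expectation of a non-negative random variable. In Section 3 we prove (1.4). Section 4 defines the disciplines for (1.5) and (1.7), and Section 5 analyzes them. In Section 6 we derive (1.8).

## 2. The Excess

As in [E2], we count transitions. Call an arrival or departure that occurs while the server is busy a "step". (An arrival that starts a busy period occupies no station, and we merge its effect on the memory with that of the preceding departure.) The kinds of successive steps are independent: each is an arrival with probability $p=\lambda/(1+\lambda)$ and a departure with probability $q=1/(1+\lambda)$. A departure that finds the pattern non-empty is a "selection".

From now on time is measured in steps. Let $S_t$ and $\sigma_t$ be the pattern and memory state after step $t$, and put $Q_t=|S_t|$. In equilibrium $(S_t,\sigma_t)$ is a stationary Markov chain indexed by all the integers. (If there are several equilibria, we take any one.) For every discipline, $Q_t$ is a random walk on the non-negative integers that stays at $0$ when a departure occurs there. It is reversible, and $\Pr[Q_t=j]=(1-\lambda)\lambda^j$.

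Put $n=\lfloor1/(1-\lambda)\rfloor$, which we always assume to be large. The letters $c$ and $C$ denote positive constants that may depend on $m$ and $\mu$ and may change from one occurrence to the next. The drift of the walk is at most $1/n$ in absolute value, so over $o(n^2)$ steps it obeys the same invariance principle as the symmetric walk. We shall use this fact, Hoeffding's inequality [H] and elementary facts about simple random walks (see Feller [F, Chapters III and XIV]) freely.

Suppose a customer who waits is selected $N$ steps after it arrives. Our disciplines ignore the lengths of the intervals between steps, so its waiting time is a sum of $N$ independent exponential variables of mean $1/(1+\lambda)$. A fraction $\lambda$ of the customers wait, and thus
$$\mathrm{Ex}[W^m]=\frac{\lambda}{(1+\lambda)^m}\,\mathrm{Ex}[N(N+1)\cdots(N+m-1)].$$
The "residual" of a waiting customer is the number of further steps up to and including its selection. Let
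$$f(r)=r(r+1)\cdots(r+m-2),$$
and let $R_t$ be the sum of $f$ over the residuals of the customers waiting at time $t$. During its wait, a customer contributes $f(N)+\cdots+f(1)=N(N+1)\cdots(N+m-1)/m$ to these sums. Customers arrive at rate $p$ per step. Equating time averages with customer averages (see Brumelle [B]) gives
$$\mathrm{Ex}[W^m]=\frac{m}{(1+\lambda)^{m-1}}\,\mathrm{Ex}[R_0].$$

Let $\theta_1<\theta_2<\cdots$ be the times of the departures after time $0$. The customers waiting at time $0$ are selected at departures numbered $j_1<\cdots<j_{Q_0}$. Here $j_i\ge i$, with equality for FCFS. Hence every term of
$$X_0=\sum_{1\le i\le Q_0}\bigl(f(\theta_{j_i})-f(\theta_i)\bigr)\tag{2.1}$$
is non-negative, and
$$\mathrm{Ex}[W^m]-\mathrm{Ex}[W^m_{\rm FCFS}]=\frac{m}{(1+\lambda)^{m-1}}\,\mathrm{Ex}[X_0].\tag{2.2}$$

An event is "negligible" if its probability is $O(n^{-a})$ for every $a$. The time until $Q$ next vanishes bounds both $Q_0$ and every residual, and each of its moments is bounded by a power of $n$. By the Cauchy–Schwarz inequality, a negligible event therefore contributes $o(1)$ to $\mathrm{Ex}[R_0]$ and $\mathrm{Ex}[X_0]$.

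## 3. The Lower Bound

Consider a discipline with $\mu$ memory states. We shall show that when the queue length exceeds all its recent values, the pattern carries no information about how long it took to do so, unless a very old customer has been served. The server then cannot tell which customers are due.

Put
$$T=\lceil n^{1+1/m}\rceil,\qquad r=\lceil\sqrt n\,\rceil,\qquad b=\lfloor n/(100\mu)\rfloor,$$
and define the times $s_i=-2\bigl(n-(10i+5)b\bigr)$ for $1\le i\le\mu+1$. A customer is "old" if it was waiting at time $-T$.

Let $U_t$ be the number of customers waiting at time $t$ who are not selected at the next $Q_t$ departures. This is also the number of later arrivals who are selected at those departures. Let $\mathcal B$ be the event that an old customer is selected at one of the steps $1,\ldots,n$, or that $U_t\ge b/4$ for some $t\in\{0,s_1,\ldots,s_{\mu+1}\}$.

We first bound $\Pr[\mathcal B]$ from above. Note that $f(a+u)-f(a)\ge u^{m-1}$ for $a,u\ge0$. If $U_0=u$, then $j_i\ge i+u$ for the last $u$ values of $i$, so $X_0\ge U_0^m$. By stationarity,
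$$\Pr[U_t\ge b/4]\le C\,\mathrm{Ex}[X_0]/n^m.$$
Outside a negligible event we have $\theta_{Q_0}\le T/4$, and then each customer with residual at least $T/2$ contributes at least $(T/4)^{m-1}$ to $X_0$. The expected number of such customers is at least $p\,(T/2)\Pr[N>T]$. Hence $\Pr[N>T]\le C(\mathrm{Ex}[X_0]+1)/T^m$. The expected number of old customers selected at steps $1,\ldots,n$ is at most $n\Pr[N>T]$. Since $T^m\ge n^{m+1}$, we conclude that
$$\Pr[\mathcal B]\le\frac{C\,(\mathrm{Ex}[X_0]+1)}{n^m}.\tag{3.1}$$

For a bound from below, let $A$ be the event that

1. $n\le Q_0\le n+b$;
2. $Q_t<Q_0+r$ for $-T\le t\le0$;
3. for each $i$, the number $a_i$ of arrivals in $(s_i,0]$ is within $b$ of $|s_i|/2$.

The first condition has probability at least $c$, and the failure of the third is negligible. Given the first, the reversed walk has a negligible chance of reaching $0$ within $T$ steps. Its drift is downward, so by the reflection principle it stays below $Q_0+r$ for $T$ steps with probability at least $cr/\sqrt T$. Thus
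$$\Pr[A]\ge c\,n^{-1/(2m)}.\tag{3.2}$$

Fix a history up to time $0$ that lies in $A$, and condition on it. Put $\rho_i=Q_0-a_i$, so that
$$(10i+4)b\le\rho_i\le(10i+7)b.$$
We have $Q_t\ge\rho_i>0$ throughout $[s_i,0]$. Therefore the first $Q_{s_i}$ departures after $s_i$ consist of those in $(s_i,0]$ and the first $\rho_i$ after time $0$.

Let $\tau$ be the first positive time with $Q_\tau=Q_0+r$, and let $d$ be the number of departures in $(0,\tau]$. We claim that if no old customer is selected in $(0,\tau]$, then $S_\tau$ equals a pattern $S^*$ determined by the history up to time $0$.

To see this, let $x$ be the highest station filled during $(-T,\tau]$, and let $s$ be a step in that interval at which it is filled. At time $s$ all stations up to $x$ are occupied, and no station beyond $x$ is filled in $(s,\tau]$. Thus $S_\tau\subseteq S_s$, so $Q_s\ge Q_\tau$, which forces $s=\tau$. Any customer beyond $x$ at time $\tau$ is old. Hence $S_\tau$ is obtained from the set of stations holding old customers at time $0$ by adding the lowest other stations until the size is $Q_0+r$. This proves the claim.

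Let $I_i=[10ib,(10i+1)b]$. If $d\in I_i$, then $\tau=2d+r\le n$. By the invariance principle there is a constant $c_0>0$ with $\Pr[d\in I_i]\ge c_0$ for every $i$. We shall show that
$$\Pr[\mathcal B]\ge c_0/(4\mu)\tag{3.3}$$
under our conditioning, and we may assume that $\Pr[\mathcal B]\le c_0/2$.

By the claim, for each $i$ there is a memory state $\sigma^{(i)}$ such that the event
$$E_i=\{d\in I_i,\ S_\tau=S^*,\ \sigma_\tau=\sigma^{(i)}\}$$
has probability at least $c_0/(2\mu)$. There are $\mu+1$ indices, so $\sigma^{(i)}=\sigma^{(j)}$ for some $i<j$. By the strong Markov property, the sequence of stations served at the $b$ departures following $\tau$ has the same distribution given $E_i$ as given $E_j$.

Let $Z$ be the set of stations that at time $0$ hold customers who were waiting at time $s_i$. Under the common distribution, at least one of the following two cases has probability $1/2$ or more.

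*At least $b/2$ of these selections are outside $Z$.* They take customers who arrived after $s_i$. On $E_i$ they are among the first $(10i+2)b\le\rho_i$ departures after time $0$. Thus $U_{s_i}\ge b/2$.

*At least $b/2$ of these selections are in $Z$.* Each takes either a customer who was waiting at $s_i$ or one who arrived after time $0$. On $E_j$ their numbers among the departures after time $0$ exceed $10jb>\rho_i$ and are at most $(10j+2)b\le Q_0$. Thus $U_{s_i}+U_0\ge b/2$.

So $\mathcal B$ occurs on $E_i$ in the first case, and on $E_j$ in the second. This proves (3.3). Removing the conditioning and using (3.2), we have $\Pr[\mathcal B]\ge c\,n^{-1/(2m)}$. With (3.1) and (2.2), this yields (1.4).

## 4. The Discipline

Under BTG the server moves up through the stations, and arriving customers refill them behind it. The vacant stations in between form a gap that shows the server its place. When arrivals close the gap, the place is lost and the server starts again at station $1$.

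To prevent this loss we set aside some groups of stations, called "pages". Customers on pages near the end of the queue are left waiting, and the server marks its place by serving one of them. Large pages record the place precisely and are kept for a short time. Small pages record it roughly and are kept for a long time.

*The pages.* To prove (1.5) we take $K(\nu)=\nu^{1/(2m)}$, and to prove (1.7) we take $K(\nu)=2^{\sqrt{\log_2\nu}}$. For $\nu=2^k$, call the interval $[\nu,2\nu)$ of stations a "zone". Give it the parameters $K=K(\nu)$ and
$$L=k^2,\qquad D=\lceil\nu^{1/2}L^2\rceil,\qquad F=\lfloor\nu^{1/2}/L^4\rfloor,\qquad V=\lfloor\log_2(K/L^5)\rfloor.$$
For each "level" $v=0,\ldots,V$, put
$$\ell_v=2\nu/4^v,\qquad Y_v=F\,\bigl\lceil\nu^{1/2}K/(2^vF)\bigr\rceil.$$
Only zones with $k\ge k_0$ will have pages, where $k_0$ is a large constant depending only on the function $K$. In these zones $V\ge0$, $K\le\nu^{1/4}$, $\ell_v\ge2\nu^{1/2}$ and $100D\le Y_v\le2\nu^{3/4}$.

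Starting at station $\nu+Y_0$, lay out as many consecutive "frames" of $F$ stations as fit in the zone. Each frame ends with one page of each level, arranged in the same way in every frame of the zone. A page of level $v$ consists of $4^v+1$ consecutive stations. The pages of a frame take $O(\nu^{1/2}/L^{10})$ stations, which is less than half the frame. For a station $x$ on a page of level $v$, put $Y(x)=Y_v$. Stations not on pages are "ordinary".

This layout has three properties.

**(P1)** The map $x\mapsto x-Y(x)$ is one-to-one on page stations, and its values are at least $2^{k_0}$.

**(P2)** For every $Q$, at most $\sqrt Q$ page stations satisfy $|x-Q|\le2Y(x)$.

**(P3)** An interval of $a$ stations, none beyond $Q$, contains at most $a/2+\sqrt Q$ page stations.

For (P1), note that $x-Y(x)$ lies in the same zone as $x$ and has the same residue modulo $F$, and that this residue determines the level. In (P2), only zones with $\nu/2\le Q\le3\nu$ contribute, and each contributes
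$$O\Bigl(\sum_v4^vY_v/F\Bigr)=O(K^2/L)=O(\nu^{1/2}/L).$$
In (P3), the first frame met by the interval contributes at most $\sqrt Q$, and at most half of the remaining stations are on pages.

*The rules.* Given a pattern $S$, let $Q=|S|$, let $h$ be the first vacant station, and let $z$ be the last occupied ordinary station (or $0$ if there is none). The pattern is "closed" if $h>z$ and "open" if $h<z$. A page station $x$ is "reserved" if $|x-Q|<Y(x)$. Ordinary stations are never reserved. In an open pattern, let $y$ be the first occupied station beyond $h$ that is not reserved, so that $h<y\le z$.

A page is "full" if all its stations are occupied. It is "marked" if its last station is occupied but it is not full. Suppose the last vacancy of a marked page of level $v$ is at its $j$-th station. The "value" of the page is then the last ordinary station not beyond $(j-1)\ell_v+1$. If $2\le y<2\nu$ and $j=\lceil(y-1)/\ell_v\rceil$, then $1\le j\le4^v$, and the corresponding value $u$ satisfies
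$$y-2\ell_v\le u<y.\tag{4.1}$$
We shall see that at most one marked page lies beyond $z$. We call it the "bookmark".

The server uses the first of the following rules that applies.

1. If some occupied page station $x>z$ satisfies $x=Q+Y(x)$, serve $x$.
2. If the pattern is closed, serve the station given by the value of the bookmark, or station $1$ if there is no bookmark.
3. If $y=z$, serve the last station of the last marked page, or serve $z$ if no page is marked.
4. Let $P$ be the bookmark. If there is none, consider the full pages contained in $[z+D,z+2D]$ (with $D$ taken from the zone of the page), and let $P$ be the first one of highest level. If $P$ exists, let $v$ be its level and put $j=\lceil(y-1)/\ell_v\rceil$. If all stations of $P$ from the $j$-th onward are occupied, serve its $j$-th station.
5. Serve $y$.

When Rule 4 is applied to a full page, we say that the page is "claimed". The rules refer only to $S$. On patterns that cannot be reached from the empty pattern, the discipline may be defined arbitrarily.

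*Sweeps and runs.* We divide time into "sweeps". A sweep ends when the pattern is empty. It also ends when Rule 3 has been used at least once during it and the pattern is closed with no marked page. The next sweep begins at once. The "frontier" $\phi$ is the largest value of $y$ at a use of Rules 3–5 so far in the current sweep, or $1$ if there has been no such use.

The following statements hold at all times.

**(I1)** Every occupied page station $x>z$ satisfies $x\le Q+Y(x)$.

**(I2)** At most one marked page lies beyond $z$. Its value is at most $\phi$ and less than $z$.

**(I3)** Every vacant station before $z$ is at most $\phi$.

We prove them by induction from an empty pattern. First note some consequences. If $z<Q$, then (I1), (P2) and (P3) bound the number of occupied stations beyond $z$, and give $Q-z\le(Q-z)/2+2\sqrt Q$. Thus
$$z\ge Q-4\sqrt Q.\tag{4.2}$$
If $z\le1$, then $Q<18$, and by (I1) and (P1) no page station is occupied. So $z=0$ only for the empty pattern, and $z=1$ only for $S=\{1\}$. It follows that the rules always name an occupied station. Station $z$ itself is served only by Rule 3 or when $S=\{1\}$, and either case ends the sweep. Hence $z$ does not decrease during a sweep, except possibly at its last step.

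An arrival preserves (I1). A selection lowers $Q$ by one, so we must consider a station with $x=Q+Y(x)$. By (P1) there is at most one, and if it is occupied and beyond $z$, Rule 1 serves it. When Rule 3 serves $z$, further page stations come to lie beyond $z$. Those that are occupied are either before $h\le Q+1$ or reserved (since $y=z$), so they satisfy $x<Q+Y(x)$. This proves (I1).

Both (I2) and (I3) hold when a sweep begins. An arrival fills the first vacancy, so it cannot make a page marked, and it either leaves the value of a marked page unchanged or makes the page full. By (I1), Rule 1 leaves the last station of its page vacant, and Rule 3 does the same when it serves a page. Only Rule 4, therefore, can mark a page beyond $z$ or change its value, and (4.1) gives (I2). Vacancies before $z$ are created only by Rules 2, 3 and 5, always at stations at most $\phi$. This gives (I3).

Suppose now that $x\ge\phi$ is occupied and not reserved. If the pattern is open, (I3) gives $h<x$, and so $y\le x$. Thus the frontier skips nobody:

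**(I4)** If $x\ge\phi$ is occupied and remains unreserved, then in the current sweep the frontier stays at most $x$ up to and including the step at which $x$ is served.

A "run" starts with a use of Rule 2 and ends as soon as the pattern is closed again. While the pattern is open, every selection is beyond $h$, so $h$ does not decrease. A customer who arrives during a run is therefore not selected during that run. In particular, a run serves distinct stations, none of them before the station at which it starts.

Finally, sweeps end quickly. Given the history up to any time $t$,
$$\Pr[\text{the current sweep ends within }5Q_t+1\text{ steps}]\ge c.\tag{4.3}$$
Write $Q=Q_t$. For bounded $Q$, a string of departures empties the pattern. For large $Q$, there is probability at least $c$ that, at every time in $[t+Q,t+5Q]$, the departures since $t$ outnumber the arrivals by more than $4\sqrt Q$. Suppose that this happens and the sweep does not end. By (4.2), the queue length stays below $z$ throughout that interval, so the pattern stays open. At most $Q$ selections can then occur in these $4Q$ steps. The other steps are arrivals, so the queue length rises by at least $2Q$, a contradiction.

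## 5. The Upper Bound

For either choice of $K$ we have $K(\nu)^{2m}=O(\nu)$. We shall show that
$$\mathrm{Ex}[X_0]\le\frac{n^m(\log n)^C}{K(n)}.\tag{5.1}$$
By (2.2), the first choice then gives (1.5). The second gives (1.7), since $2^{\sqrt{\log_2n}}$ grows faster than every power of $\log n$.

*Typical behavior.* The event $Q_0>n\log^2n$ is negligible, and we discard it. Let $\nu$ be the largest power of $2$ not exceeding $\max(Q_0,\sqrt n)$. From now on $K$, $L$, $D$ and the other parameters are those of this zone. Put
$$H=16\nu L,\qquad T=\lceil\nu^{5/3}\rceil.$$
Let $\tau$ be the last time before $0$ at which $Q_\tau=Q_0+3D$.

For a level $v$, let $t_1$ be the first time from $-H$ onward at which the pattern is closed, and let $t_{i+1}$ be the first such time from $t_i+\ell_v$ onward. Call $i$ "rising" if arrivals outnumber departures by at least $\sqrt{\ell_v}$ in the $\ell_v$ steps after $t_i$.

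Outside a negligible event, the following all hold.

**(a)** $Q_t\le3\nu$ for $|t|\le2T$, and in this range $|Q_t-Q_s|\le D/20$ whenever $|t-s|\le4H$. Also $\theta_i\le3i$ for all $i\ge\nu$.

**(b)** Every sweep that meets $[-T,T]$ lasts at most $H$ steps.

**(c)** For every integer $a\in[D,\nu^{4/5}]$, there is a time in $[0,a^2L]$ at which $Q$ vanishes or differs from $Q_0$ by more than $a$. There is also such a time in $[-a^2L,0]$.

**(d)** At most $2D^2L$ times $t\in[\tau,0]$ satisfy $|Q_t-Q_0|\le D$.

**(e)** For every level, any $L$ consecutive indices among the first $4H$ include a rising one.

Statement (a) follows from Hoeffding's inequality and reversibility. Each of the others can fail only if $L$ successive trials fail, where each trial succeeds with conditional probability at least $c$. For (b) the trial is (4.3). For (c) it is that departures outnumber arrivals by more than $2a$ in $a^2$ steps of the forward or reversed walk. For (d) it is that the reversed walk, from within $D$ of $Q_0$, reaches $Q_0+3D$ within $D^2$ steps. For (e) it is that an index is rising. Since $L\ge c\log^2n$, we may sum $(1-c)^L$ over all the choices of $\nu$, $a$, $v$ and the starting point.

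We assume (a)–(e) in what follows. We have $z\le Q$ at the start of a sweep and whenever $z$ increases. With (a), (b) and (4.2), this gives
$$|z_t-Q_t|\le D/20\qquad(|t|\le T).\tag{5.2}$$

*A first bound on the residuals.* Consider the customer at station $x$ at time $0$. Put $Y=Y(x)$, or $Y=0$ if $x$ is ordinary. Let $0\le t\le T/2$.

If $Q_t<x-Y-D$, then $x$ is vacant at time $t$, by (5.2) and (I1). If $Q_t\ge x+Y+D$, then $x$ is unreserved and before $z$ throughout the next complete sweep. That sweep uses Rule 3, so its frontier passes $x$. By (I4), the customer is gone by time $t+2H$.

Thus either its residual is at most $2H$, or $|Q_0-x|\le Y+D$. In the latter case, (c) with $a=2(Y+D)$ bounds the residual by $4(Y+D)^2L+2H$.

Call a page station "slow" if $|x-Q_0|\le2Y(x)$. For a station that is not slow, the latter case requires $Y\le D$. Hence
$$\text{a customer who is not at a slow station has residual }O(D^2L)=O(\nu L^5).\tag{5.3}$$
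There are at most $\sqrt{Q_0}$ slow stations, and they lie in at most three zones, none beginning beyond $4\nu$. For any one zone, in terms of its own parameters, the sum of $Y(x)^{2m-2}$ over its slow stations is
$$O\Bigl(\sum_v\frac{4^v\,Y_v^{2m-1}}{F}\Bigr)=O\Bigl(\nu^{m-1}K^{2m-1}L^4\sum_v2^{(3-2m)v}\Bigr)=O\Bigl(\frac{\nu^mL^4}{K}\Bigr).$$
Therefore
$$\text{the customers at slow stations contribute at most }L^C\nu^m/K\text{ to }R_0.\tag{5.4}$$

Together, (5.3) and (5.4) give
$$X_0\le R_0\le L^C\nu^m.\tag{5.5}$$
This is enough for (5.1) when $Q_0<\sqrt n$. It is also enough when $Q_0$ is within $Y_0$ of an end of its zone. For each of the $O(\log n)$ zones, that event has probability $O(\nu^{1/2}K/n)\le L^C/K$, because $K^2\le\nu^{1/2}$. We may therefore assume that
$$\nu+Y_0\le Q_0\le2\nu-Y_0.$$

*The course of a sweep.* Call a sweep "central" if it lies in $[-T,T]$ and $|Q_t-Q_0|\le D$ throughout it. By (a), (b) and (5.2), all the values of $Q$ and $z$ in such a sweep lie in one interval of length $D/5$.

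A page claimed during a central sweep belongs to the zone of $Q_0$. Its stations satisfy $x>z$ and $Q+1<x<Q+Y(x)$ for the rest of the sweep, so the page is affected neither by arrivals nor by Rule 1. It remains the bookmark, with non-decreasing value, until the first use of Rule 3, which leaves it unmarked.

At that use of Rule 3, every occupied station beyond $h$, other than $z$, is a page station with $|x-Q|\le Y(x)$. By (P2), $h\ge Q-\sqrt Q$. The occupied stations between $h$ and $z$ therefore stay within $D$ of $Q$, and so stay reserved. Thus $y=z$ for the rest of the run, no new page is claimed, and the sweep ends when this run ends.

In particular, a central sweep claims at most one page. By (I4) it serves every ordinary station before $\nu$, so it lasts at least $\nu/3$ steps.

*The supply of pages.* Let $A_v$ be the event that $Q_t>Q_0-Y_v/2$ for $\tau\le t\le0$. Then $A_0\supseteq A_1\supseteq\cdots\supseteq A_V$. Since $Y_v=o(n)$, the gambler's ruin formula for the reversed walk gives
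$$\Pr[\text{not }A_v\mid Q_0]=O(D/Y_v)=O(2^vL^2/K).\tag{5.6}$$
We claim that on $A_v$, at every time in $[-H,2H]$, the interval $[z+D,z+2D]$ contains a full page of level $v$.

Let $J=[Q_0+5D/4,\,Q_0+7D/4]$. At the times in question $J\subseteq[z+D,z+2D]$. Moreover $J$ contains at least $L^6/3$ pages of level $v$.

On $A_v$ we have $-T\le\tau<-4H$, by (c) and (a). A sweep begins at some time $\tau'\in[\tau,\tau+H]$. The pattern is then closed with $z>Q_0+2D$, so all of $J$ is occupied. Throughout $[\tau',2H]$ we have $Q_0-Y_v/2<Q\le Q_0+3D$, so the stations of level $v$ in $J$ stay reserved. Rules 1, 2 and 5 never serve a reserved station, and Rule 3 never serves a full page. Hence a page of level $v$ in $J$ stays full unless it is claimed.

A sweep that claims a page in $J$ has $|z-Q_0|\le3D/4$ at that moment, and so is central. By (d), the central sweeps beginning in $[\tau',2H]$ have total length at most $2D^2L+3H=O(\nu L^5)$. There are thus $O(L^5)$ of them, each claiming at most one page. Since $O(L^5)$ is less than $L^6/3$, the claim follows.

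*The waste in a sweep.* Assume $A_v$, write $\ell=\ell_v$, and consider either the sweep in progress at time $0$ or the next one. Both are central and lie in $[-H,2H]$.

Call a selection "outer" if it is beyond $z$. Call any other selection "repeated" if its station is at most the value the frontier had when its run began. The remaining selections are at distinct stations, none beyond the current frontier. So if $w$ bounds the number of outer and repeated selections in the sweep, then at every moment
$$\text{the sweep has made at most }\phi+w\text{ selections.}\tag{5.7}$$
We shall show that we may take
$$w=O(\nu L^3/2^v).\tag{5.8}$$

The bookmark receives at most $4^V+1$ outer selections. A station served by Rule 1 is too far beyond $Q$ to be refilled during the sweep. By (P1), Rule 1 is therefore used at most once for each value of $Q$. Hence there are at most $D$ outer selections.

By the claim about the supply of pages, a page of level at least $v$ is claimed the first time Rule 4 is reached. By (4.1), after each use of Rule 4 or 5 the bookmark has value at least $y-2\ell$. Every run begins before the first use of Rule 3, so it begins at a station at least $\phi-2\ell$. A run thus makes at most $2\ell+1$ repeated selections.

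Every run starts from a closed pattern at a time in one of the intervals $[t_i,t_i+\ell)$. Of the runs that start in one such interval, all but the last also end in it. Together these runs make at most $3\ell+1$ repeated selections. It remains to count the times $t_i$ in the sweep.

Let $G$ be the number of vacant stations before $z$, and put
$$\Psi=Q+G+(\text{number of outer selections so far in the sweep}).$$
Before the last step of the sweep, a selection leaves $\Psi$ unchanged and an arrival does not decrease it. In a closed pattern $G=0$. Hence $\Psi$ increases by at most $2D$ between any two of the times $t_i$ that precede the end of the sweep. It increases by at least $\sqrt\ell$ from $t_i$ to $t_{i+1}$ when $i$ is rising. By (e), the sweep contains $O(LD/\sqrt\ell)$ of the times $t_i$.

The number of repeated selections is therefore $O(LD\sqrt\ell)$. Since $\sqrt\ell=\sqrt{2\nu}/2^v$, this proves (5.8).

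*The order of service.* Continue to assume $A_v$. Call a station "regular" if it is at most $Q_0-D$ and is not slow. Regular stations are unreserved and before $z$ throughout $[-H,2H]$.

Let $\phi_0$ be the frontier at time $0$. By (I4), the current sweep has served every regular station before $\phi_0$, so it has already made at least $\phi_0-2D$ selections. By (5.7), it will make at most $Q_0+D+w$ in all.

Put $w'=2w+3D$, which we may take to be an integer. By (I4) and (5.7), the customer at a regular station $x$ at time $0$ is selected no later than the departure numbered
$$x-\phi_0+w'\quad\text{if }x\ge\phi_0,\qquad\qquad Q_0+x-\phi_0+w'\quad\text{if }x<\phi_0.$$
For different $x$ these numbers are distinct, since they are distinct modulo $Q_0$. None exceeds $Q_0+w'$. These customers therefore contribute at most $\sum_{i\le Q_0+w'}f(\theta_i)$ to $R_0$. That sum exceeds $\sum_{i\le Q_0}f(\theta_i)$ by at most
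$$w'f(\theta_{Q_0+w'})\le L^C\nu^m/2^v.$$
By (I1) and (5.2), at most $2D$ customers are at stations that are neither regular nor slow. By (5.3) they contribute at most $L^C\nu^{m-1/2}$. Adding (5.4), we obtain
$$X_0\le L^C\nu^m\Bigl(\frac1{2^v}+\frac1K\Bigr)\qquad\text{on }A_v.\tag{5.9}$$

Now apply (5.9) with the largest $v$ for which $A_v$ occurs, and apply (5.5) if there is none. Apart from the negligible event, the conditional expectation of $X_0$ given $Q_0$ is at most
$$L^C\nu^m\Bigl(\frac1K+\frac1{2^V}+\Pr[\text{not }A_0\mid Q_0]+\sum_{0\le v<V}\frac{\Pr[\text{not }A_{v+1}\mid Q_0]}{2^v}\Bigr).$$
By (5.6) and the definition of $V$, this is at most $L^C\nu^m/K$. The function $\nu^m/K(\nu)$ is increasing and $\nu\le n\log^2n$, so (5.1) follows. This completes the proofs of (1.5) and (1.7).

## 6. The Variance without Pages

If there are no pages, the rules of Section 4 reduce to BTG. The proofs of (4.3), (a), (b) and (5.2) still apply.

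A run that starts from the pattern $\{1,\ldots,z\}$ serves the stations $1,2,\ldots$ in order. It ends when its arrivals first equal its departures in number, or when $z$ is served. It thus makes $\min(B,z)$ selections, where $B$ has the defective Catalan distribution
$$\Pr[B=j]=\frac1j\binom{2j-2}{j-1}p^jq^{j-1},\qquad\Pr[B=\infty]=1-\lambda.$$
Since $4pq=1-O(n^{-2})$, Stirling's formula gives, uniformly as $x\to\infty$ with $x\le n^{3/2}$,
$$\Pr[B\ge x]\sim\frac1{\sqrt{\pi x}},\qquad \beta_i(x):=\frac{\mathrm{Ex}[B^i;\,B<x]}{\Pr[B\ge x]}\sim\frac{x^i}{2i-1}\quad(i=1,2,3).\tag{6.1}$$

Condition on step $0$ being a selection, an event of probability $p$. Let $x$ be its station, and let $\{1,\ldots,z\}$ be the pattern from which its run started. The next customer to occupy $x$ is a typical waiting customer, and we compute its wait.

By (5.2), $z=Q_0+o(n)$ outside a negligible event. Thus $z/n$ tends in distribution to an exponential variable of mean $1$, and we may disregard the event $z>n^{3/2}$. Given $z$, the probability of the value $x$ is proportional to $\Pr[B\ge x]$ for $1\le x\le z$. By (6.1), the ratio $u=x/z$ has limiting density $1/(2\sqrt u)$ on $(0,1)$.

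Over the next $O(n)$ steps the last occupied station moves by $o(n)$, so with probability tending to $1$ it stays beyond $x$. The number of further selections up to and including the next one at $x$ can therefore be coupled to agree, with probability tending to $1$, with
$$M=\xi+\Sigma.$$
Here $\xi$ is distributed as $\min(B,z)$ given $B\ge x$. It counts the rest of the present run together with the first $x$ selections of the next run that reaches $x$. The variable $\Sigma$, independent of $\xi$ given $x$ and $z$, counts the selections of the intervening runs. It is the sum of independent copies of $B$, stopped just before the first copy that is at least $x$.

There are $o(n)$ vacancies before $x$, so with probability tending to $1$ station $x$ is refilled within $o(n)$ steps. Service times have mean $1$. Hence $(W-M)/n\to0$ in probability.

To pass to second moments we bound third moments. A customer is served by the end of the sweep following the one in which it arrives. Outside a negligible event, the queue length stays below $2(n+Q)$ for $n^{3/2}$ steps after an arrival that finds length $Q$. Repeated use of (4.3) then gives $\mathrm{Ex}[W^3]=O(n^3)$. Given $x$, the first three moments of the geometric sum $\Sigma$ are
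$$\beta_1,\qquad\beta_2+2\beta_1^2,\qquad\beta_3+6\beta_1\beta_2+6\beta_1^3.$$
Since $\xi\le z$, we have $\mathrm{Ex}[M^3]=O(n^3)$ as well. Thus $\mathrm{Ex}[W^2]=\mathrm{Ex}[M^2]+o(n^2)$.

Given $z$ and $x=uz$, formula (6.1) yields
$$\mathrm{Ex}[\xi]\sim z\,(2\sqrt u-u),\qquad\mathrm{Ex}[\xi^2]\sim z^2\,\frac{4\sqrt u-u^2}{3},\qquad\mathrm{Ex}[\Sigma]\sim zu,\qquad\mathrm{Ex}[\Sigma^2]\sim\frac{7z^2u^2}{3}.$$
Consequently
$$\mathrm{Ex}[M^2\mid x,z]\sim z^2\Bigl(\frac43\,u^{1/2}+4\,u^{3/2}\Bigr).$$
Averaging over $u$ and $z$, we obtain
$$\mathrm{Ex}[W^2]\sim2n^2\int_0^1\Bigl(\frac23+2u\Bigr)\,du=\frac{10}3\,n^2.$$
Subtracting $\mathrm{Ex}[W]^2\sim n^2$ gives (1.8).
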